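# A Rényi Rank Law for Linear Layers with Wasserstein Lipschitz Gradients

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We study the problem

$$\min_{\mathbf B\in\mathbb R^{m\times n}} f(\mathbf B),\qquad f(\mathbf B)=\mathbb E f(\mathbf B,\xi),\qquad f(0)-\inf f\le\Delta .$$

A query at $\mathbf B$ draws a fresh sample $\xi$ and returns $\mathbf G=\nabla f(\mathbf B,\xi)$, which has law $\mathbb P_{\mathbf B}$ and mean $\nabla f(\mathbf B)$. Samples are not reused and function values are not observed. The goal is an output with $\mathbb E\|\nabla f(\widehat{\mathbf B})\|_{nuc}\le\epsilon$.

Hu [8] derives the spectral step of Muon [10] from a Wasserstein robust subproblem, and analyzes it when $\mathbf B\mapsto\mathbb P_{\mathbf B}$ is Lipschitz in $W_1$. That paper also notes that the sample gradient of a layer has rank one, and argues from this that the nuclear norm gives the best method. We determine how many samples these two properties together require.

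The sample gradient of a linear layer is $\mathbf G=ah^\top$, where $h$ is the input. Suppose that $|a|\le\sigma$, $|h|\le1$ and $\mathbb Ehh^\top\preceq\Sigma$, for a known matrix $\Sigma\succ0$ of trace one. Define the *Rényi rank* of order $s\in(0,1)$ by

$$d_s(\Sigma)=(\operatorname{tr}\Sigma^s)^{1/(1-s)}\in[1,n].$$

We prove that for every such $\Sigma$, all sufficiently small $\epsilon$ and all sufficiently large $m$, the minimax number of samples is

$$\Theta\!\left(d_s(\Sigma)\,\frac{L\Delta\sigma^2}{\epsilon^4}\right).\tag{1}$$

The order $s$ is given below, and the constants depend only on $q$. In the first three rows, the transport plan keeps the input fixed (Assumption 1).

| Hypothesis, with constant $L$ | Order $s$ | $d_s$ for eigenvalues $\lambda_i\propto i^{-3/2}$ |
|---|---|---|
| $W_1$-Lipschitz | $1/2$ | $n^{1/2}$ |
| $W_q$-Lipschitz, $1<q<2$ | $(2q-1)/(3q-1)$ | $n^{1/(2q)}$ |
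| $W_q$-Lipschitz, $2\le q\le\infty$ | $3/5$ | $n^{1/4}$ |
| Smooth loss of $\mathbf Bh$ (Assumption 3) | $2/3$ | $\log^3n$ |

Existing guarantees for Muon and related methods, under operator norm smoothness and a matrix bound on the noise, involve $d_{1/2}(\Sigma)$; see [1, 14] and the references there. Tao et al. [14] determine the worst-case cost of Muon itself in that setting. Hübler et al. [9] and Zhang and Lin [15] prove lower bounds with the factor $\min\{m,n\}$, which do not resolve the spectrum. By (1), the factor $d_{1/2}$ is optimal under the $W_1$ hypothesis, and for every $q>1$ it can be improved by a power of $n$ on suitable spectra.

The reason is that Wasserstein continuity ties curvature to noise: in a direction that the samples barely touch, the mean gradient must also change slowly. Algorithm 1 therefore keeps Muon's step but averages for longer in such directions. For $q=1$ and $\Gamma=0$ it is Muon with batch size one.

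**Algorithm 1** Steepest Descent with Matrix Momentum

1. Input: $\Gamma\in\mathbb R^{m\times m}$, $\Sigma\in\mathbb R^{n\times n}$, and $s,\alpha,\eta,T$
2. $\mathbf A_1\leftarrow\alpha\Gamma^{2s-1}$ (zero if $\Gamma=0$), $\mathbf A_2\leftarrow\alpha\Sigma^{2s-1}$, $\mathbf B_0\leftarrow0$, $\mathbf M_{-1}\leftarrow0$
3. **for** $t=0,\dots,T-1$ **do**
4. &emsp;Draw $\mathbf G_t\sim\mathbb P_{\mathbf B_t}$
5. &emsp;$\mathbf M_t\leftarrow\mathbf G_t+(I-\mathbf A_1)(\mathbf M_{t-1}-\mathbf G_t)(I-\mathbf A_2)$
6. &emsp;$\mathbf B_{t+1}\leftarrow\mathbf B_t-\eta U_tV_t^\top$, with $U_t,V_t$ from the thin SVD of $\mathbf M_t$
7. **end for**
8. **return** $\widehat{\mathbf B}$, uniform on $\mathbf B_0,\dots,\mathbf B_{T-1}$

Line 6 solves $\min_{\mathbf d}\sup_{\mathbb Q}\{\mathbb E_{\mathbb Q}\langle\mathbf d,\mathbf G\rangle-\eta W_1(\delta_{\mathbf M_t},\mathbb Q)\}$, a first order version of the penalized subproblems in [8]. Momentum on several time scales appears in [12]. The analysis of normalized steps through a tracking error is due to Cutkosky and Mehta [4].

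Throughout, $|\cdot|$ is the Euclidean norm, $1/q+1/q'=1$, and $c,C$ are positive absolute constants that may change from line to line. Wasserstein distances between matrix laws use the nuclear norm. We write

$$s(q)=\min\left\{\frac{2q-1}{3q-1},\ \frac35\right\},\qquad s(\infty)=\frac35 .$$

## 2 Formulation Using Fixed Inputs

**Assumption 1** (Wasserstein Lipschitz layer)**.** *A query reveals a pair $(a,h)$ with $\mathbf G=ah^\top$, $|a|\le\sigma$, $|h|\le1$ and $\mathbb Ehh^\top\preceq\Sigma$, where $\Sigma\succ0$ is known and $\operatorname{tr}\Sigma=1$. For all $\mathbf B,\mathbf B'$, the laws of the pair at these two points have a coupling with*

$$h=h',\qquad \big\||a-a'|\big\|_{L^q}\le L\|\mathbf B-\mathbf B'\|_{op}.$$

The algorithm never sees the coupling. The assumption implies $W_q(\mathbb P_{\mathbf B},\mathbb P_{\mathbf B'})\le L\|\mathbf B-\mathbf B'\|_{op}$, which for $q=1$ is Assumption 2 of [8].

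**Theorem 1.** *Let Assumption 1 hold with $q\in[1,\infty]$, and let $0<\epsilon\le\sigma$. With $\Gamma=0$, $s=s(q)$ and the parameters in Appendix B, Algorithm 1 achieves $\mathbb E\|\nabla f(\widehat{\mathbf B})\|_{nuc}\le\epsilon$ using*

$$T\le C_q\,d_s(\Sigma)\left(\frac{L\Delta\sigma^2}{\epsilon^4}+\frac{\sigma^3}{\epsilon^3}\right)$$

*samples, where $C_q$ depends only on $q$.*

## 3 Formulation Using Row and Column Spaces

When several layers are trained together, their inputs move as well. The upper bound survives if we also control the left singular vectors. Let $\Pi_{col}(\mathbf G)$ and $\Pi_{row}(\mathbf G)$ be the orthogonal projections onto the column and row spaces of $\mathbf G$.

**Assumption 2** (Wasserstein Lipschitz gradient with known envelopes)**.** *There are known matrices $0\prec\Gamma\preceq I$ and $0\prec\Sigma\preceq I$, with $\operatorname{tr}\Sigma\ge1$, such that for all $\mathbf B,\mathbf B'$ and $\mathbf G\sim\mathbb P_{\mathbf B}$,*

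$$\|\mathbf G\|_{nuc}\le\sigma,\qquad \mathbb E\Pi_{col}(\mathbf G)\preceq\Gamma,\qquad \mathbb E\Pi_{row}(\mathbf G)\preceq\Sigma,$$

$$W_q(\mathbb P_{\mathbf B},\mathbb P_{\mathbf B'})\le L\|\mathbf B-\mathbf B'\|_{op}.$$

This is informative when sample gradients have low rank. For example, place the weights of a feedforward network on the diagonal blocks of $\mathbf B$. Each sample gradient then has at most one rank-one block per layer.

**Theorem 2.** *Under Assumption 2, the conclusion of Theorem 1 holds for Algorithm 1 run with this $\Gamma$, with $d_s(\Sigma)$ replaced by $(\operatorname{tr}\Gamma^s+\operatorname{tr}\Sigma^s)^{1/(1-s)}$.*

The following inequality explains the case $q\ge2$.

**Theorem 3.** *Under Assumption 2, or Assumption 1 with $\Gamma=0$, and for $q\ge2$, all $\mathbf B,\mathbf B',\mathbf D$ satisfy*

$$|\langle\nabla f(\mathbf B)-\nabla f(\mathbf B'),\mathbf D\rangle|\le L\|\mathbf B-\mathbf B'\|_{op}\left(\|\Gamma^{1/2}\mathbf D\|_F+\|\mathbf D\Sigma^{1/2}\|_F\right).$$

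The matrices $\Gamma$ and $\Sigma$ bound normalized versions of the factors used by K-FAC [11] and Shampoo [7]. Thus these factors control the curvature, with no likelihood model behind the loss. For a related use of the input spectrum to explain spectral updates, see Davis and Drusvyatskiy [5].

## 4 Formulation Using Smooth Losses

**Assumption 3** (Smooth layer)**.** *We have $f(\mathbf B,\xi)=\ell(\mathbf Bh,\xi)$, where $h=h(\xi)$ and each $\ell(\cdot,\xi)$ is $\sigma$-Lipschitz with $L$-Lipschitz gradient. The input $h$ is revealed, $|h|\le1$ and $\mathbb Ehh^\top\preceq\Sigma$, where $\Sigma\succ0$ is known and $\operatorname{tr}\Sigma=1$.*

This implies Assumption 1 with $q=\infty$. It is stronger because $a$ depends on $\mathbf B$ only through $\mathbf Bh$, with a uniform Lipschitz constant. Here the argument of Ghadimi and Lan [6] suffices once the preconditioner is chosen correctly.

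**Theorem 4.** *Under Assumption 3, let $\mathbf B_0=0$ and $\mathbf B_{t+1}=\mathbf B_t-\eta\mathbf G_t\Sigma^{-2/3}$, with $\eta$ as in Appendix C. A uniformly chosen iterate satisfies $\mathbb E\|\nabla f(\widehat{\mathbf B})\|_{nuc}\le\epsilon$ after $T=\lceil2d_{2/3}(\Sigma)L\Delta\sigma^2/\epsilon^4\rceil$ samples.*

## 5 Optimality of the Rényi Rank

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. Fix $\Sigma\succ0$ of trace one, $L,\Delta,\sigma>0$ and $q\in[1,\infty]$. Let $\epsilon$ be sufficiently small, and let $m$ exceed a polynomial in $1/\epsilon$; both thresholds depend on the fixed parameters. Any randomized algorithm that achieves $\mathbb E\|\nabla f(\widehat{\mathbf B})\|_{nuc}\le\epsilon$ on all instances of Assumption 1 needs at least*

$$c\,d_{s(q)}(\Sigma)\,\frac{L\Delta\sigma^2}{\epsilon^4}$$

*samples. Under Assumption 3 the same holds with $d_{2/3}(\Sigma)$.*

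Theorems 1, 4 and 5 together prove (1). The lower bound places a hard vector problem in each column of $\mathbf B$. We use the chain and random rotation method of [2, 3], and a direct sum in the spirit of [9, 15]. The hard instances of [2] do not fit our assumptions: we need additive noise, and a gradient bound much smaller than the square root of the chain length. The next result supplies both.

**Theorem 6.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $R\ge8$ be an integer, let $\nu\ge1$, and let $D$ exceed a polynomial in $R$ and $\nu$. There is a random pair, consisting of a function $F$ on $\mathbb R^D$ and a symmetric law on unit vectors $\zeta$, such that:*

1. *$\nabla F$ is $C_0$-Lipschitz, $|\nabla F|\le C_0\sqrt R$, and $F(0)-\inf F\le C_0R^2$.*
2. *Any randomized algorithm that makes at most $c_0R^2\nu^2$ queries to $\nabla F(x)+\nu\zeta$, with a fresh $\zeta$ each time, returns a point with $|\nabla F|\ge c_0$ with probability at least $3/4$.*

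**Remark 1.** Under Assumption 1, and in the regime of (1), the spectral step advocated in [8] is minimax optimal for every $q$ and every spectrum. For $q=1$ ordinary momentum suffices, and for $q>1$ matrix momentum does.

**Remark 2.** We prove no lower bound under Assumption 2, and none specific to Muon with scalar momentum. Theorem 5 needs tall matrices. All upper bounds assume bounded sample gradients and fixed, known envelopes.

## References

[1] K. An et al. ASGO: Adaptive structured gradient optimization. arXiv:2503.20762, 2025.

[2] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199:165–214, 2023.

[3] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.

[4] A. Cutkosky and H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.

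[5] D. Davis and D. Drusvyatskiy. When do spectral gradient updates help in deep learning? Preprint, 2025.

[6] S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4):2341–2368, 2013.

[7] V. Gupta, T. Koren, and Y. Singer. Shampoo: Preconditioned stochastic tensor optimization. *ICML*, 2018.

[8] T. Hu. A Wasserstein penalty framework for stochastic optimization. Preprint, 2025.

[9] F. Hübler, T. Pethick, and S. Sra. Free heavy-tailed lunch for Muon: A theoretical justification of empirical success. arXiv:2606.14560, 2026.

[10] K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

[11] J. Martens and R. Grosse. Optimizing neural networks with Kronecker-factored approximate curvature. *ICML*, 2015.

[12] M. Pagliardini, P. Ablin, and D. Grangier. The AdEMAMix optimizer: Better, faster, older. arXiv:2409.03137, 2024.

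[13] M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

[14] H. Tao, D. Yu, D. Zou, and L. Zhang. When and why Muon wins: A complexity-theoretic separation from SGD. arXiv:2611.41906, 2026.

[15] J. Zhang and T. Lin. Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528, 2026.

## A Proof of Theorem 3

Say that a matrix $\mathbf E$ has *size at most $b$* if $\mathbf E=\mathbb E[\mathbf P\mathbf X+\mathbf Y\mathbf Q]$ for random matrices such that

$$\|\mathbf P\|_{op},\|\mathbf Q\|_{op}\le1,\qquad \mathbb E\mathbf P\mathbf P^\top\preceq\Gamma,\qquad \mathbb E\mathbf Q^\top\mathbf Q\preceq\Sigma,$$

and $\|\mathbf X\|_{nuc}$ and $\|\mathbf Y\|_{nuc}$ have $L^q$ norm at most $b$.

**Lemma 1.** *Under Assumption 2, or Assumption 1 with $\Gamma=0$, the matrix $\nabla f(\mathbf B)-\nabla f(\mathbf B')$ has size at most $L\|\mathbf B-\mathbf B'\|_{op}$, and $\nabla f(\mathbf B)$ has size at most $\sigma$.*

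*Proof.* Under Assumption 1, take $\mathbf P=0$, $\mathbf Q=e_1h^\top$ and $\mathbf Y=(a-a')e_1^\top$. For the second claim take $\mathbf Y=ae_1^\top$.

Under Assumption 2, let $(\mathbf G,\mathbf G')$ be an optimal coupling, which exists because the laws are bounded. Put

$$\mathbf P=\Pi_{col}(\mathbf G),\quad \mathbf Q=\Pi_{row}(\mathbf G'),\quad \mathbf X=\mathbf G-\mathbf G',\quad \mathbf Y=(I-\mathbf P)\mathbf X .$$

Since $(I-\mathbf P)\mathbf G=0$, we have $\mathbf Y=-(I-\mathbf P)\mathbf G'=\mathbf Y\mathbf Q$. Hence $\mathbf G-\mathbf G'=\mathbf P\mathbf X+\mathbf Y\mathbf Q$. For the second claim write $\mathbf G=\mathbf G\,\Pi_{row}(\mathbf G)$. □

If $\mathbf E$ has size at most $b$ and $q\ge2$, Cauchy–Schwarz gives

$$\begin{aligned}|\langle\mathbf E,\mathbf D\rangle|&\le\mathbb E\left[\|\mathbf X\|_F\|\mathbf P^\top\mathbf D\|_F+\|\mathbf Y\|_F\|\mathbf D\mathbf Q^\top\|_F\right]\\&\le b\left(\|\Gamma^{1/2}\mathbf D\|_F+\|\mathbf D\Sigma^{1/2}\|_F\right).\end{aligned}\tag{2}$$

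With Lemma 1, this proves Theorem 3. □

## B Proof of Theorems 1 and 2

The assumptions for $q>2$ imply those for $q=2$, so let $q\in[1,2]$. Put

$$\theta=2s-1=\frac{q-1}{3q-1},\qquad Z=\operatorname{tr}\Gamma^s+\operatorname{tr}\Sigma^s\ge1,\qquad \mathcal D\mathbf M=(I-\mathbf A_1)\mathbf M(I-\mathbf A_2),$$

and let $\alpha\in(0,1]$.

Work in eigenbases of $\Gamma$ and $\Sigma$, with eigenvalues $\gamma_i$ and $\lambda_j$. Assign the entry $(i,j)$ to column $j$ if $\gamma_i\le\lambda_j$, and to row $i$ otherwise. This splits each matrix into pieces $\mathbf M=\sum_r\mathbf M^r$ of rank at most one, so that

$$\|\mathbf M\|_{nuc}\le\sum_r\|\mathbf M^r\|_F .$$

Let $\mu_r$ be the eigenvalue attached to the row or column of piece $r$, and let $\alpha_r=\alpha\mu_r^\theta$. Then $\sum_r\mu_r^s\le Z$. On piece $r$ we have $\max\{\gamma_i,\lambda_j\}=\mu_r$, and $\mathcal D$ multiplies each entry by a number $1-\alpha_{ij}\in[0,1]$ with $\alpha_r\le\alpha_{ij}\le2\alpha_r$.

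**Lemma 2.** *There is $K_q\ge1$, depending only on $q$, such that every $\mathbf E$ of size at most $b$ satisfies*

$$\sum_{k\ge1}\|\mathcal D^k\mathbf E\|_{nuc}\le wb,\qquad w=K_qZ^{1/q'}/\alpha .$$

*Proof.* Case 1: $q=1$. Here $\mathbf A_2=\alpha I$, so the $k$-th term is at most $2b(1-\alpha)^k$.

Case 2: $1<q<2$. Let $V=\operatorname{tr}(\mathbf Q\mathbf A_2^{-q'}\mathbf Q^\top)$. For $x\in(0,1]$ we have $(1-x)^{2k}\le(q'/(kx))^{q'}$. Therefore

$$\|\mathbf Q(I-\mathbf A_2)^k\|_{op}\le\min\left\{1,\ (q'V^{1/q'}/k)^{q'/2}\right\}.$$

Since $q'>2$, comparison with an integral bounds the sum over $k\ge1$ by $\frac{q'^2}{q'-2}V^{1/q'}$. Also $1-\theta q'=s$, so $\mathbb EV\le\alpha^{-q'}\operatorname{tr}\Sigma^s$. Hölder's inequality now gives

$$\sum_{k\ge1}\mathbb E\|\mathcal D^k(\mathbf Y\mathbf Q)\|_{nuc}\le\frac{q'^2}{q'-2}\cdot\frac{bZ^{1/q'}}{\alpha}.$$

The term $\mathbf P\mathbf X$ vanishes if $\Gamma=0$, and is otherwise treated in the same way.

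Case 3: $q=2$. Let $\mathbf D=\sum_r\mathbf E^r/(\alpha_r\|\mathbf E^r\|_F)$, omitting zero pieces. Then

$$\sum_{k\ge1}\|\mathcal D^k\mathbf E\|_{nuc}\le\sum_r\frac{\|\mathbf E^r\|_F}{\alpha_r}=\langle\mathbf E,\mathbf D\rangle .$$

Both $\|\Gamma^{1/2}\mathbf D\|_F^2$ and $\|\mathbf D\Sigma^{1/2}\|_F^2$ are at most $\sum_r\mu_r/\alpha_r^2=\alpha^{-2}\sum_r\mu_r^{3/5}\le Z/\alpha^2$. Apply (2). □

Write $\nabla_t=\nabla f(\mathbf B_t)$ and $\nabla_{-1}=0$. Unrolling line 5 of the algorithm gives

$$\mathbf M_t-\nabla_t=\mathbf N_t-\sum_{k=0}^t\mathcal D^{k+1}(\nabla_{t-k}-\nabla_{t-k-1}),\tag{3}$$

where

$$\mathbf N_t=\sum_{k=0}^t\mathcal D^k(I-\mathcal D)(\mathbf G_{t-k}-\nabla_{t-k}).$$

Both assumptions imply $\mathbb E\mathbf G^\top\mathbf G\preceq\sigma^2\Sigma$. Row pieces occur only under Assumption 2, which also gives $\mathbb E\mathbf G\mathbf G^\top\preceq\sigma^2\Gamma$. Thus piece $r$ of $\mathbf G_t-\nabla_t$ has conditional second moment at most $\sigma^2\mu_r$. By orthogonality of martingale differences,

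$$\mathbb E\|\mathbf N_t^r\|_F^2\le\sum_{k\ge0}(1-\alpha_r)^{2k}\,4\alpha_r^2\sigma^2\mu_r\le4\alpha\sigma^2\mu_r^{2s}.$$

Hence $\mathbb E\|\mathbf N_t\|_{nuc}\le2\sigma\sqrt\alpha\,Z$.

By Lemma 1, along every trajectory $\nabla_0$ has size at most $\sigma$, and each later increment $\nabla_t-\nabla_{t-1}$ has size at most $L\eta$. Sum (3) over $t$, exchange the two sums and apply Lemma 2:

$$\frac1T\sum_{t<T}\mathbb E\|\mathbf M_t-\nabla_t\|_{nuc}\le2\sigma\sqrt\alpha\,Z+w\left(L\eta+\frac\sigma T\right).\tag{4}$$

Either assumption makes $\nabla f$ $L$-Lipschitz from the operator norm to the nuclear norm. Therefore

$$f(\mathbf B_{t+1})\le f(\mathbf B_t)-\eta\|\nabla_t\|_{nuc}+2\eta\|\mathbf M_t-\nabla_t\|_{nuc}+\frac{L\eta^2}2 .$$

Summing and using (4) and $w\ge1$,

$$\mathbb E\|\nabla f(\widehat{\mathbf B})\|_{nuc}\le\frac\Delta{\eta T}+4\sigma\sqrt\alpha\,Z+\frac52wL\eta+\frac{2w\sigma}T .$$

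Each of the four terms is at most $\epsilon/4$ if

$$\alpha=\left(\frac{\epsilon}{16\sigma Z}\right)^2,\qquad \eta=\frac{\epsilon}{10Lw},\qquad T=\left\lceil w\left(\frac{40L\Delta}{\epsilon^2}+\frac{8\sigma}\epsilon\right)\right\rceil .$$

Finally, $w=256K_qZ^{2+1/q'}\sigma^2/\epsilon^2$ and $2+1/q'=1/(1-s)$. □

## C Proof of Theorem 4

Let $Z=\operatorname{tr}\Sigma^{2/3}$. Smoothness of $\ell$ gives

$$f(\mathbf B+\mathbf D)\le f(\mathbf B)+\langle\nabla f(\mathbf B),\mathbf D\rangle+\frac L2\|\mathbf D\Sigma^{1/2}\|_F^2 .$$

Since $\mathbb E\mathbf G^\top\mathbf G\preceq\sigma^2\Sigma$, we have $\mathbb E\|\mathbf G\Sigma^{-1/6}\|_F^2\le\sigma^2Z$. Take $\eta=\sqrt{2\Delta/(L\sigma^2ZT)}$ and sum over the steps:

$$\mathbb E\|\nabla f(\widehat{\mathbf B})\Sigma^{-1/3}\|_F^2\le\frac\Delta{\eta T}+\frac{L\eta\sigma^2Z}2=\sqrt{\frac{2L\Delta\sigma^2Z}T}.$$

Every matrix satisfies $\|\mathbf M\|_{nuc}^2\le Z\|\mathbf M\Sigma^{-1/3}\|_F^2$, and $Z^3=d_{2/3}(\Sigma)$. □

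## D Proof of Theorem 5

We assume Theorem 6, which is proved in Appendix E. Rotate so that $\Sigma=\operatorname{diag}(\lambda_i)$. With $s$ the relevant order, put $Z=\sum_i\lambda_i^s$ and $\pi_i=\lambda_i^s/Z$. Choose an index set $I$ and numbers $p_i,\beta_i,L_i$ as follows.

| Case | $I$ | $p_i$ | $\beta_i^2$ | $L_i$ |
|---|---|---|---|---|
| Assumption 1, $q\le2$ | all $i$ | $\lambda_i$ | $1$ | $L(\pi_i/\lambda_i)^{1/q}$ |
| Assumption 1, $q>2$ | $\{i:\lambda_i\le2\pi_i\}$ | $\pi_i$ | $\lambda_i/(2\pi_i)$ | $L$ |
| Assumption 3 | all $i$ | $\lambda_i$ | $1$ | $L$ |

In every case $\sum_Ip_i\le1$, $\beta_i\le1$, $p_i\beta_i^2\le\lambda_i$ and $\sum_I\pi_i\ge1/2$. In the first row $\sum_ip_iL_i^q=L^q$. Substituting the values of $s$ gives

$$\frac{L_ip_i^2\beta_i^3}{\pi_i^3}\ge2^{-3/2}L\,d_s(\Sigma)\qquad(i\in I).\tag{5}$$

Let $K=8/c_0$, and set

$$\kappa_i=\frac{K\epsilon\pi_i}{p_i\beta_i},\qquad b_i=\frac{C_0\kappa_i}{L_i},\qquad R_i=\left\lfloor\sqrt{\frac{\Delta}{KC_0\epsilon b_i}}\right\rfloor,\qquad \nu_i=\frac\sigma{2\kappa_i}.$$

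As $\epsilon\to0$, both $R_i$ and $\nu_i$ grow like $1/\epsilon$, while $\kappa_i\sqrt{R_i}\to0$. So for small $\epsilon$ we have $R_i\ge8$, $\nu_i\ge1$ and $C_0\kappa_i\sqrt{R_i}\le\sigma/2$.

Draw independent pairs $(F_i,\text{law of }\zeta_i)$ from Theorem 6, with parameters $R_i,\nu_i$ and a common dimension $D$. Let $m\ge nD$, and give each $i$ its own block of $D$ rows. Let $x^i$ be the part of column $i$ of $\mathbf B$ in block $i$.

With probability $p_i$, the sample has input $h=\beta_ie_i$ and loss

$$f(\mathbf B,\xi)=\beta_i\kappa_i\left[b_iF_i(x^i/b_i)+\nu_i\langle\zeta_i,x^i\rangle\right].$$

With the remaining probability the loss and the input are zero. The loss is a function of $\mathbf Bh$. Its gradient is $ah^\top$, where $a=\kappa_i(\nabla F_i(x^i/b_i)+\nu_i\zeta_i)$ is placed in block $i$.

Then $|a|\le\sigma$ and $\mathbb Ehh^\top\preceq\Sigma$. Moreover $a$ is $L_i$-Lipschitz in $x^i$, and $|x^i-x'^i|\le\|\mathbf B-\mathbf B'\|_{op}$. Using the same sample at both points verifies the relevant assumption. The initial gap is at most $\sum_IK\epsilon\pi_ib_iC_0R_i^2\le\Delta$.

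The columns of $\nabla f$ are orthogonal, so

$$\|\nabla f(\mathbf B)\|_{nuc}=K\epsilon\sum_{i\in I}\pi_i\,|\nabla F_i(x^i/b_i)|.\tag{6}$$

By (5), for every $i\in I$,

$$\frac{c_0R_i^2\nu_i^2}{4p_i}\ge c\,\frac{\Delta\sigma^2}{\epsilon^4}\cdot\frac{L_ip_i^2\beta_i^3}{\pi_i^3}\ge c\,d_s(\Sigma)\frac{L\Delta\sigma^2}{\epsilon^4}.$$

Suppose that an algorithm uses $N$ samples, with $N$ at most the last quantity. Fix $i\in I$. By Markov's inequality, with probability at least $3/4$ column $i$ is sampled at most $4Np_i\le c_0R_i^2\nu_i^2$ times.

Regard the other columns and the sequence of sampled indices as part of the algorithm's random seed, and stop the algorithm if this count is exceeded. This produces an algorithm of the kind in Theorem 6. Hence the original output has $|\nabla F_i|\ge c_0$ with probability at least $1/2$.

By (6), the expected nuclear norm is at least $K\epsilon c_0/4=2\epsilon$. This is an average over admissible instances, so it holds for at least one of them. □

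## E Proof of Theorem 6

The function has $R^2$ unit steps, each hiding a new direction, arranged in $R$ groups. One long step follows each group. It switches that group off and the next one on, which keeps the gradient of order $\sqrt R$. Small absolute constants $c_1,c_2,c_3$ are chosen below, in that order.

### E.1 The function

Let $J=R(R+1)$. Index the coordinates of $y\in\mathbb R^J$ by pairs $(l,j)$ with $l\le R$ and $j\le R+1$, and identify these with $1,\dots,J$ in lexicographic order. Coordinates with $j\le R$ are *short*. The others are *long*, and we write $z_l=y_{l,R+1}$.

Let $\mathcal B$ be the box with short coordinates in $[0,1]$ and long coordinates in $[0,R]$. A bar denotes projection onto $\mathcal B$.

For $\omega\in\{0,1\}^R$ with $\omega\ne\mathbf 1$, let $l(\omega)$ be the position of its first zero. For $\omega'\in\{0,1\}^R$, define the *face*

$$\mathcal C_{\omega,\omega'}=\{y\in\mathcal B:\ z=R\omega,\ (y_{l(\omega),j})_{j\le R}=\omega'\}.$$

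Its *exit* is the coordinate $(l(\omega),j)$, where $j$ is the position of the first zero of $\omega'$, or $R+1$ if there is none. We add a terminal face $\mathcal C_*=\{y\in\mathcal B:z=R\mathbf 1\}$, with exit $J+1$. Write $e(\mathcal C)$ for the exit.

Distinct faces are at distance at least $1$. On a nonterminal face the exit coordinate is $0$. On every face, the coordinate just before the exit, if there is one, is at least $1$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/64]$ and $0$ on $[1/25,\infty)$. For $r\in\{1,R\}$, let $\psi_r(0)=0$ and $\psi_r'(t)=\max\{0,\min\{t,r-t,1\}\}$. Define

$$g(y)=-\sum_{l\le R}\psi_R(z_l)-c_1\sum_{\omega\ne\mathbf 1}\chi\big(|\bar z/R-\omega|^2\big)\sum_{j\le R}\psi_1(y_{l(\omega),j}).$$

At most one cutoff is nonzero at any point. On its support, $(\bar z_l/R-\omega_l)^2$ equals $(z_l)_+^2/R^2$ or $(R-z_l)_+^2/R^2$. So the cutoff has gradient $O(1/R)$, with Lipschitz constant $O(1/R^2)$. The inner sum is at most $R$ and has gradient at most $\sqrt R$.

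It follows that $|g|\le2R^2$, $|\nabla g|\le C\sqrt R$, $|\partial_kg|\le C$, and $\nabla g$ is $C$-Lipschitz. Also $\partial_kg=0$ unless $y_k$ is strictly inside its interval. We claim that

$$|\nabla g(y)|\ge c\min\Big\{1,\ \min_{\mathcal C}\operatorname{dist}(\bar y,\mathcal C)\Big\}.\tag{7}$$

Let $r_1=\operatorname{dist}(\bar z,R\{0,1\}^R)$. The first sum in $g$ has gradient of norm at least $\min\{1,r_1\}$.

- If $r_1\ge1$, the second sum changes the $z$-gradient by at most $Cc_1\le1/2$.
- If $r_1<1$, the cutoffs are locally constant, because $R\ge8$. Then $|\nabla g|^2=r_1^2+c_1^2r_2^2$. Here $r_2$ is the distance of the active group of $\bar y$ from $\{0,1\}^R$, and $r_2=0$ if the nearest $\omega$ is $\mathbf 1$.

This proves (7).

Let $U\in\mathbb R^{D\times J}$ have orthonormal columns $u_k$. For a face or for $\mathcal B$, put $d_{\mathcal C}(x)=\operatorname{dist}(x,U\mathcal C)^2$. With $y=U^\top x$, define

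$$F_0(x)=\sqrt{1+d_{\mathcal B}(x)}+g(y),\qquad F_1(x)=F_0(x)-c_2\sum_{\mathcal C\ne\mathcal C_*}\chi(d_{\mathcal C}(x))\,y_{e(\mathcal C)} .$$

The two parts of $\nabla F_0$ are $(x-U\bar y)/\sqrt{1+d_{\mathcal B}}$ and $U\nabla g$, and they are orthogonal. By (7),

$$|\nabla F_0|\ge c\min\Big\{1,\min_{\mathcal C}\sqrt{d_{\mathcal C}}\Big\}.$$

The terms added in $F_1$ have disjoint supports, on which $|y_{e(\mathcal C)}|\le1/5$. So they change the gradient by at most $Cc_2$. For small $c_2$, we get $|\nabla F_1|\ge c$ at distance more than $1/8$ from all faces.

Within distance $1/8$ of a nonterminal face, the derivative of $F_0$ along $u_{e(\mathcal C)}$ is nonpositive, and the added term has derivative $-c_2$. Therefore

$$|\nabla F_1(x)|\ge c\quad\text{unless}\quad d_{\mathcal C_*}(x)\le1/64 .\tag{8}$$

We now modify $F_1$ so that tiny correlations with $u_k$ reveal nothing. Put $\delta=c_3R^{-4}$, $\langle x\rangle=\sqrt{1+|x|^2}$, and

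$$x'=x-\delta\langle x\rangle U\mathbf 1,\qquad \vartheta(x)=|x|^2-|x'|^2 .$$

From now on $y=U^\top x'$. Define

$$F(x)=\sqrt{1+d_{\mathcal B}(x')+\vartheta}+g(y)-c_2\sum_{\mathcal C\ne\mathcal C_*}\chi\big(d_{\mathcal C}(x')+\vartheta\big)\,y_{e(\mathcal C)} .$$

We have $|U\mathbf 1|\le2R$. So the first and second derivatives of $x\mapsto x'-x$ are at most $2R\delta$, and $\|\nabla^i\vartheta\|\le CR\delta\langle x\rangle^{2-i}$ for $i=0,1,2$.

The box lies in a ball of radius $2R^{3/2}$ about the origin. Hence $\langle x\rangle^2\le CR^3(1+d_{\mathcal C}(x'))$ for every face and for $\mathcal B$. Consequently

$$|\vartheta|\le Cc_3(1+d_{\mathcal C}(x')),\qquad |\nabla\vartheta|\le Cc_3\sqrt{1+d_{\mathcal C}(x')},\qquad \|\nabla^2\vartheta\|\le Cc_3 .\tag{9}$$

Recall that $|\nabla d_{\mathcal C}|=2\sqrt{d_{\mathcal C}}$ and that $\nabla d_{\mathcal C}$ is $2$-Lipschitz. For small $c_3$, the chain rule and (9) give three facts:

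- The term of $F$ indexed by $\mathcal C$ vanishes unless $d_{\mathcal C}(x')\le1/16$.
- $\nabla F$ differs from the gradient of $x\mapsto F_1(x')$ by at most $Cc_3$.
- $\nabla F$ is $C$-Lipschitz, $|\nabla F|\le C\sqrt R$, and $F(0)-\inf F\le CR^2$.

The last fact is part 1 of the theorem.

Next, $d_{\mathcal C}(x')+\vartheta=|x|^2-\varphi_{\mathcal C}(y)$, where $\varphi_{\mathcal C}(y)=|y|^2-\operatorname{dist}(y,\mathcal C)^2$ has gradient $2\operatorname{proj}_{\mathcal C}(y)$. Thus

$$\nabla F(x)=\tau x+Uv,$$

where the scalar $\tau$ and the vector $v$ are known functions of $|x|$ and $U^\top x$. Explicitly,

$$v=\nabla g(y)-\frac{\bar y}{\sqrt{1+d_{\mathcal B}(x')+\vartheta}}-c_2\sum_{\mathcal C\ne\mathcal C_*}\Big(\chi\,\mathbf e_{e(\mathcal C)}-2\chi'\,y_{e(\mathcal C)}\operatorname{proj}_{\mathcal C}(y)\Big),\tag{10}$$

with $\chi$ and $\chi'$ evaluated at $d_{\mathcal C}(x')+\vartheta$, and $\mathbf e_k$ the standard basis vectors.

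Say that $x$ *opens* $k$ if $d_{\mathcal C}(x')\le1/16$ for some face with exit $k$.

**Lemma 3.** *For small enough $c_3$, the following hold.*

1. *$|\nabla F(x)|\ge c$ unless $x$ opens $J+1$.*
2. *If $y_k\le0$ and $x$ does not open $k$, then $v_k=0$.*
3. *If $k$ is short, then $|v_k|\le C$.*
4. *If $x$ opens $k+1$ with $k\ge1$, then $\langle u_k,x\rangle\ge y_k\ge3/4$, $\operatorname{dist}(x,\operatorname{range}U)\le1/4$, and $\delta|x|\le1/4$.*

*Proof.* Part 1 follows from (8) and the comparison of $\nabla F$ with $\nabla F_1$. Parts 2 and 3 are read from (10). For part 2, note that if an active face fixes coordinate $k$ at a positive value, then $y_k\ge3/4$. Part 4 follows from the definition of the exit and from $|x|\le CR^{3/2}$. □

### E.2 The noise and a span lemma

Let $N=\lfloor c_0R^2\nu^2\rfloor$ and $M=J+8(N+1)^2$. Let $\mathbf H\in\mathbb R^{D\times M}$ be a uniformly random matrix with orthonormal columns. Take $U$ to be its first $J$ columns. Let $\zeta$ be a uniformly chosen remaining column, with a random sign.

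The answer to the $t$-th query $x_t$ is $\tau_tx_t+\mathbf Hw_t$, where $w_t=(v_t,\pm\nu\mathbf e_{I_t})\in\mathbb R^M$ and $I_t$ is the chosen noise column. We give the algorithm both $\mathbf H^\top x_t$ and $\mathbf Hw_t$, which determine this answer. Regard the output as $x_{N+1}$.

The following lemma is a version of the rotation arguments in [3, 13].

**Lemma 4.** *If $D\ge2N+32(N+1)M/\delta^2$, then with probability at least $7/8$, for all $t\le N+1$,*

$$\operatorname{dist}\big(\mathbf H^\top x_t,\ \operatorname{span}\{w_i:i<t\}\big)\le\delta|x_t| .$$

*Proof.* Fix the seed of the algorithm and the noise indices and signs. Let $E_t=\operatorname{span}\{x_i,\mathbf Hw_i:i<t\}$.

Given the answers before time $t$, the law of $\mathbf H$ is invariant under the orthogonal maps of $\mathbb R^D$ that fix $E_t$ pointwise. This follows by induction. Under the maps that also fix $x_t$, the vectors $\mathbf H^\top x_t$ and $w_t$ are invariant and $\mathbf Hw_t$ is equivariant. Conditioning on these vectors preserves invariance under the maps that fix $\mathbf Hw_t$ as well.

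Let $\phi_t$ be the normalized component of $x_t$ orthogonal to $E_t$, or zero if this component vanishes. Invariance gives $\mathbb E|\mathbf H^\top\phi_t|^2\le M/(D-2N)$. By Markov's inequality, with probability at least $7/8$ the matrix $\Phi=[\phi_1,\dots,\phi_{N+1}]$ satisfies $\|\mathbf H^\top\Phi\|_F\le\delta/2$.

The nonzero columns of $\Phi$ are orthonormal. We can write $x_t=\Phi b+\mathbf Hw$, with $b$ supported on these columns and $w\in\operatorname{span}\{w_i:i<t\}$. Then

$$|x_t|^2\ge|b|^2+|w|^2-\delta|b||w|\ge|b|^2/4 .$$

Hence $|\mathbf H^\top x_t-w|\le(\delta/2)|b|\le\delta|x_t|$. □

### E.3 Counting queries

With probability at least $3/4$, the conclusion of Lemma 4 holds and $I_1,\dots,I_N$ are distinct. We work on this event. Let $t_k$ be the first time at which $x_t$ opens $k$, or $\infty$ if there is none.

We claim that $v_{t,k}=0$ for $t<t_k$, and that $y_k(x_t)\le0$ for $t\le t_k$. Indeed, if all earlier $w_i$ vanish in coordinate $k$, then Lemma 4 gives $|\langle u_k,x_t\rangle|\le\delta|x_t|$, so $y_k(x_t)\le0$. Part 2 of Lemma 3 continues the induction.

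By part 4 of Lemma 3, it follows that $t_k<t_{k+1}$ whenever $t_{k+1}$ is finite.

Now let $k$ be short and let $t=t_{k+1}$ be finite. By Lemma 4 and part 4 of Lemma 3, there are coefficients $b_i$ with

$$\Big|\mathbf H^\top x_t-\sum_{i<t}b_iw_i\Big|\le\frac14 .$$

The last $M-J$ coordinates of $\mathbf H^\top x_t$ have norm at most $1/4$, and the $I_i$ are distinct. Therefore $\nu|b|\le1/2$. Coordinate $k$ of $\mathbf H^\top x_t$ is at least $3/4$, so $\sum_{i<t}b_iv_{i,k}\ge1/2$.

Cauchy–Schwarz and part 3 of Lemma 3 give

$$\nu^2\le\sum_{i<t}v_{i,k}^2\le C^2(t_{k+1}-t_k).$$

There are $R^2$ short coordinates, so $t_{J+1}\ge1+R^2\nu^2/C^2$. For small $c_0$ this exceeds $N+1$. The output therefore does not open $J+1$, and part 1 of Lemma 3 gives $|\nabla F(x_{N+1})|\ge c_0$. □
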